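# Optimal relaxations of max-cut and max-bisection on random regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed $d\ge 3$ we determine the best asymptotic bound on the maximum cut of a random $d$-regular graph that can be obtained from a linear or semidefinite relaxation of size $\exp(o(n/\log^2 n))$ whose feasible region does not depend on the graph. This threshold is the largest cut density of a Ramanujan process on the $d$-regular tree. It is computable, and relaxations of polynomial size come arbitrarily close to it. The same holds for max-bisection. For all $d$ outside a set of density zero, we find the bisection threshold in closed form and show that the $k$-gonal inequalities, with the bisection equation, attain it. For these $d$ we also find the max-cut threshold up to $O(d^{-2})$. The Goemans–Williamson relaxation attains the max-cut threshold exactly when $d-1$ is an odd square.

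## 1. Introduction

A cut of a graph $G$ on the vertices $1,\dots,n$ is described by a vector $z\in\{\pm1\}^n$, or by its cut vector $x_{uv}=(1-z_uz_v)/2$. *Max-cut* asks for the maximum of $\sum_{uv\in E}x_{uv}$. In *max-bisection*, $n$ is even and we require $\sum z_u=0$. Throughout, objective values are divided by $|E|$.

For $b\in\mathbb Z^n$ and $k=\sum|b_u|$, every cut vector satisfies the *$k$-gonal inequality* (see [7])

$$\sum_{u<v}b_ub_vx_{uv}\le\Big\lfloor\Big(\sum_u b_u\Big)^2/4\Big\rfloor. \tag{1}$$

Let $Y$ be the symmetric matrix with unit diagonal and $Y_{uv}=1-2x_{uv}$. Then (1) says that $b^TYb\ge1$ if $\sum b_u$ is odd, and that $b^TYb\ge0$ if it is even. Without the floor we get $Y\succeq0$, the relaxation of Goemans and Williamson [11], whose value we call $sdp(G)$. We write $lp(G)$ for the optimum subject to (1) for all $k$, and $lp^=(G)$ when the bisection equation $\sum_{u<v}x_{uv}=n^2/4$ is added.

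Avis and Umemoto [2] showed that for fixed odd $k$ the integrality ratio of (1) tends to $1+1/k$ on dense random graphs and is at least $1+3/k$ on sparse ones. They pointed out that, because of the floor, these inequalities cut into the semidefinite relaxation. This suggests two questions. Does the floor gain anything on a sparse random graph? Could some other family of constraints gain more?

We study both for the uniformly random $d$-regular graph $G_{n,d}$, with $d\ge3$ fixed. Put

$$q=d-1,\qquad \lambda=2\sqrt q .$$

The following is known.

**Theorem 1.1 (Friedman [10]; Montanari and Sen [18]).** *With probability $1-o(1)$, all eigenvalues of $G_{n,d}$ but the largest have absolute value at most $\lambda+o(1)$, and $sdp(G_{n,d})=\frac12+\frac{\lambda}{2d}+o(1)$.* □

Our first result is not restricted to cuts.

**Definition 1.1.** *A* problem *is given by a finite set $\Sigma$ of labels and a symmetric payoff $w:\Sigma^2\to[0,1]$. Its* solution vectors *are $x_{uv}=w(z_u,z_v)$ for $z\in\Sigma^n$. We also count max-bisection as a problem, whose solution vectors are the cut vectors of bisections.*

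*A* relaxation of size $r$ *is a set $\mathcal K\subseteq\mathbb R^{\binom n2}$ that contains all solution vectors and is a projection of a set defined by linear equations and an $r\times r$ linear matrix inequality. It does not depend on $G$. Its value on $G$ is $\mathcal K(G)=\sup_{x\in\mathcal K}\frac1{|E|}\sum_{uv\in E}x_{uv}$.*

Problems include max-cut, cuts into more than two parts and, after rescaling, maximum independent set. Relaxations include linear programs with $r$ inequalities and any auxiliary variables.

**Definition 1.2.** *A* process *is a random labelling $z$ of the infinite $d$-regular tree whose law is invariant under all automorphisms. Its* value *is $\mathbb E\,w(z_o,z_v)$, where $o$ is a root and $v$ is a neighbour of $o$.*

*Let $H$ be the space of square integrable functions of the isomorphism class of the rooted labelled tree. For $f\in H$, let $f_v$ be the value of $f$ when $v$ is the root, and let $Af=\sum_{v\sim o}f_v$. The process is* Ramanujan *if $\|Af\|\le\lambda\|f\|$ for every $f\in H$ of mean zero. For max-bisection we also require $\mathbb Ez_o=0$.*

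*The* threshold *$\tau$ of the problem is the supremum of the values of Ramanujan processes.*

**Theorem 1.2 (The threshold).** *Fix $d\ge3$, a problem, and $\epsilon>0$.*

*(a) Some fixed level of the Lasserre hierarchy has value at most $\tau+\epsilon$ on $G_{n,d}$ with probability $1-o(1)$.*

*(b) There is $c>0$ such that, for large $n$, every relaxation $\mathcal K$ of size at most $\exp(cn/\log^2n)$ satisfies $\mathcal K(G_{n,d})\ge\tau-\epsilon$ with probability at least $1-e^{-cn}$.*

*(c) If $w$ is rational, there is an algorithm that computes $\tau$ to any given accuracy.*

Write $\tau_d$ and $\beta_d$ for the thresholds of max-cut and max-bisection. The parity argument behind (1) allows us to evaluate them. Let $a$ be an integer with $a+d$ odd and $|a-\lambda|\le1$. Let $\iota=1$ for odd $d$ and $\iota=0$ for even $d$, and put

$$B_d=\frac12+\frac1{4ad}\Big(a^2+4d-5-\frac{\iota}{4d-5}\Big). \tag{2}$$

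**Definition 1.3.** *The degree $d$ is* generic *if $4(d-1)$ is at distance at least $C_*$ from every perfect square. Here $C_*$ is a sufficiently large absolute constant.*

Only $O(\sqrt N)$ of the degrees up to $N$ are not generic.

**Theorem 1.3 (Max-bisection).** *For every $d\ge3$ we have $\beta_d\le B_d$. Suppose that $d$ is generic, or that $d-1$ is an odd square, or that $d\in\{8,12,14\}$. Then $\beta_d=B_d$, and $lp^=(G_{n,d})\to B_d$ in probability.*

For these degrees, therefore, no relaxation of size $\exp(o(n/\log^2n))$ is asymptotically better than the $k$-gonal inequalities.

**Theorem 1.4 (Max-cut).** *Let $d\ge 3$.*

*(a) If $d-1$ is an odd square, then $\tau_d=\frac12+\frac\lambda{2d}$. Otherwise $\tau_d$ is strictly smaller, and with probability $1-o(1)$ the difference $sdp(G_{n,d})-lp(G_{n,d})$ exceeds a positive constant depending on $d$.*

*(b) If $d$ is generic and $\{\lambda\}$ is the fractional part of $\lambda$, then*

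$$\tau_d=\frac12+\frac{\lambda}{2d}-\frac{\{\lambda\}(1-\{\lambda\})}{2d\lambda}+O(d^{-2}).$$

Mohanty, Raghavendra and Xu [17] showed that degree 4 of the sum-of-squares hierarchy does not improve the leading term of Theorem 1.1 for large $d$. Bandeira, Banks, Kunisky, Moore and Wein [4] gave evidence of hardness by planting equitable partitions. Their construction is the one we use when $d-1$ is an odd square. Kunisky and Yu [16] planted lifts of Ramanujan graphs. They obtained lower bounds for certification under a conjecture, which they supported by analysing the local statistics hierarchy of [5]. For $d=3$ and $4$, Nagda, Raghavan and Thakurta [19] found further examples by computer, and improved the eigenvalue bound by combining it with local constraints. Their upper and lower bounds do not meet.

Part (a) of Theorem 1.2 is in the spirit of [5, 19]. The main new step is Proposition 2.1, which shows that *every* Ramanujan process can be approximated by a finite model suitable for planting. To pass from planting to all relaxations we use a factorization lemma of Kothari and Lin [15]. This part follows the outline of Pelleriti and Pokutta [20], whose distributions are exactly uniform on small sets of coordinates, while ours are not. Lower bounds for linear programs were derived from planted distributions in [6].

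Theorem 1.2(b) concerns relaxations, and not arbitrary algorithms. For max-cut we do not claim that (1) attains $\tau_d$ in general.

Section 2 constructs the finite models, and Sections 3 and 4 prove Theorem 1.2. The final section contains the explicit values.

## 2. Preliminary results

The operator $A$ is self-adjoint on $H$. Call $f\in H$ *local* if it depends only on a finite ball around $o$. Local functions are dense in $H$. A process is *weakly Ramanujan* if

$$\|A(d-A)f\|^2\le\lambda^2\|(d-A)f\|^2\quad\text{for all local } f\in H, \tag{3}$$

and, in the case of max-bisection,

$$\|A^jz_o\|^2\le\lambda^{2j}\quad\text{for all } j\ge1. \tag{4}$$

**Lemma 2.1.** *The largest value of a weakly Ramanujan process is $\tau$.*

*Proof.* Condition (3) says that the spectrum of $A$ lies in $[-\lambda,\lambda]\cup\{d\}$. Given this, (4) says that $z_o$ is orthogonal to the eigenspace of $d$. So Ramanujan processes are weakly Ramanujan. They exist: take a constant labelling or, for max-bisection, let every vertex agree with exactly $\lfloor d/2\rfloor$ of its neighbours.

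Conditions (3) and (4) are closed and linear in the law of the process. Hence the weakly Ramanujan processes form a compact convex set, and the value is maximized at an extreme point.

For this extreme process, suppose that $Ah=dh$. Then $\mathbb E(h_o-h_v)^2=0$, so $h$ is invariant under all automorphisms. If $h$ were not constant, there would be a nontrivial invariant event. Multiplication by its indicator commutes with $A$, so conditioning on the event and on its complement would give two weakly Ramanujan processes. This contradicts extremality. Hence the eigenspace of $d$ consists of the constants, and the process is Ramanujan. □

Next we define the objects that will be planted.

**Definition 2.1.** *A* model *consists of:*

- *a finite set $\mathcal C$ of colours, each carrying a label $z(c)\in\Sigma$;*
- *an exchangeable random vector $(c_1,\dots,c_d)$ of colours with a common label, where the law $\pi$ of $c_1$ has full support;*
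- *a symmetric distribution $\kappa$ on $\mathcal C^2$ with marginals $\pi$.*

*Define self-adjoint operators on $L^2(\pi)$ by $Vf(c)=\mathbb E[f(c_2)\mid c_1=c]$ and $Wf(c)=\mathbb E_\kappa[f(c')\mid c]$. The model is* subcritical *if $VW$ has spectral radius less than $q^{-1/2}$ on functions of mean zero. Its* value *is $\mathbb E_\kappa w(z(c),z(c'))$. For max-bisection we require $\mathbb E_\pi z=0$.*

Given a process, let $\vec H$ be the space of square integrable functions of the labelled tree with a marked directed edge $(o,v)$, again up to isomorphism. Let $J$ reverse the marked edge, and let $\Pi$ be the orthogonal projection onto $H$, which averages over $v$. Then $A=d\,\Pi J$ on $H$. The operator $V=(d\Pi-I)/q$ averages over the other $q$ edges leaving $o$. The next lemma is a form of the Ihara–Bass identity (see [14]).

**Lemma 2.2.** *For a Ramanujan process, $VJ$ has spectral radius at most $q^{-1/2}$ on the functions of mean zero in $\vec H$.*

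*Proof.* Otherwise $qVJ$ has an approximate eigenvalue $s$ with $|s|>\sqrt q$. Take unit vectors $f$ with $qVJf=sf+o(1)$, and put $g=\Pi Jf$. Then $(s+J)f=dg+o(1)$, and so

$$(s^2-1)f=d(s-J)g+o(1).$$

In particular $\|g\|$ is bounded away from zero. Applying $\Pi J$ gives $Ag=(s+q/s)g+o(1)$. Hence $s+q/s\in[-\lambda,\lambda]$, which forces $|s|=\sqrt q$. □

We would like to use balls of a fixed radius as colours, but a sharp truncation need not preserve the spectral radius. We truncate at a random radius instead. This is the averaging that produces quasicentral approximate units in operator algebras [1]. Its advantage here is that an average of conditional expectations is still a Markov operator.

**Proposition 2.1.** *For every $\epsilon\in(0,1)$ there is a subcritical model of value at least $\tau-\epsilon$.*

*Proof.* Take a Ramanujan process of value $\tau$, as found in Lemma 2.1. On $\vec H$, let $E_i$ be conditional expectation given the labels within distance $i$ of $o$. It commutes with $\Pi$, and hence with $V$. The projection $JE_iJ$ conditions on the ball around $v$, so

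$$E_{i-1}\preceq JE_iJ\preceq E_{i+1}.$$

Put $S=(E_1+\dots+E_R)/R$. Summing these inequalities gives $-I/R\preceq JSJ-S\preceq I/R$, that is,

$$\|JS-SJ\|\le1/R. \tag{5}$$

Colour each edge leaving $o$ by the isomorphism class of the labelled ball of radius $R$ around $o$, with that edge marked. This defines $(c_1,\dots,c_d)$, with common label $z_o$. The space $L^2(\pi)$ is the range of $E_R$, and on it the two meanings of $V$ agree. Define

$$Wf=(1-\epsilon)SJSf+\epsilon\,\mathbb Ef .$$

This operator is self-adjoint, preserves nonnegativity and fixes constants. So $\kappa(c,c')=\langle 1_c,W1_{c'}\rangle$ is a symmetric distribution with marginals $\pi$. Since $S$ fixes every function of $z_o$, the value of the model is at least $\tau-\epsilon$.

Now restrict all operators to functions of mean zero. By Lemma 2.2 there is $m$ with $(1-\epsilon)^m\|(VJ)^m\|<q^{-m/2}$. In the product $(VSJS)^m$, move all $2m$ factors $S$ to the left. By (5),

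$$\|(VW)^m\|\le(1-\epsilon)^m\big(\|(VJ)^m\|+2m^2/R\big).$$

For large $R$ this is less than $q^{-m/2}$. □

## 3. Relaxations of polynomial size

Say that a function on $\Sigma^n$ has degree at most $k$ if it is a sum of functions of at most $k$ coordinates each. A solution at *level $k$ of the Lasserre hierarchy* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2k$, with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $f$ has degree at most $k$. For max-bisection we add $\tilde{\mathbb E}(\sum z_u)^2=0$.

The vectors $x_{uv}=\tilde{\mathbb E}w(z_u,z_v)$ form a relaxation of size $n^{O(k)}$. On any $k$ coordinates, $\tilde{\mathbb E}$ is the expectation under a probability distribution.

*Proof of Theorem 1.2(a).* Call a $d$-regular graph *$k$-good* if its nontrivial eigenvalues have absolute value at most $\lambda+1/k$, and the ball of radius $k$ is a tree at all but a fraction $1/k$ of its vertices. By Theorem 1.1, and because the expected number of cycles of each fixed length is bounded, $G_{n,d}$ is $k$-good with probability $1-o(1)$. So if (a) fails, then for every $k$ there is a $k$-good graph $G_k$ with a level $k$ solution of value greater than $\tau+\epsilon$.

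Fix a radius. Choose a random vertex of $G_k$ whose ball of this radius is a tree, and identify the ball at random with the ball around $o$. For large $k$, the solution gives a distribution on its labellings. Along a subsequence, these distributions converge for all radii.

The limit is invariant under automorphisms fixing $o$. It is also invariant under reversing an edge at $o$, since the reverse of a uniform directed edge is uniform. These maps generate all automorphisms. So the limit is a process, of value at least $\tau+\epsilon$.

Let $f$ be local. Let $F=(f_u)$ list its values at the vertices of $G_k$, with $f_u=0$ where the relevant ball is not a tree. If $A_k$ is the adjacency matrix, then

$$(\lambda+1/k)^2\|(d-A_k)F\|^2-\|A_k(d-A_k)F\|^2$$

is a positive semidefinite quadratic form in $F$. It is therefore a sum of squares of functions of bounded degree. Apply $\tilde{\mathbb E}$, divide by the number of vertices $n$, and pass to the limit. This gives (3).

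For max-bisection, (4) follows in the same way from the positive semidefinite form $(\lambda+1/k)^{2j}\|z\|^2-\|A_k^jz\|^2+d^{2j}(\sum z_u)^2/n$. We have contradicted Lemma 2.1. □

## 4. Relaxations of subexponential size

We first need some facts about functions on $\{\pm1\}^N$, with the uniform measure. The noise operator $T_\rho$ multiplies the Fourier coefficient $\hat f(\alpha)$ by $\rho^{|\alpha|}$. For $0<\rho<1$ it averages over flipping each bit independently with probability $(1-\rho)/2$. We write $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 4.1 (Kothari and Lin [15], Lemma 3.3).** *There is an absolute constant $C_0$ with the following property. Let $Q$ be a function whose values are $r\times r$ matrices with $0\preceq Q\preceq I$. Let $0<\rho<1$, and let $p\ge2$ be an integer. Then $T_\rho Q=UU^T$ for a matrix-valued function $U$ with*

$$\sum_\alpha|\alpha|^p\|\hat U(\alpha)\|_F^2\le r\Big(\frac{C_0\,p\log^2p}{\log(1/\rho)}\Big)^p .$$ □

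We need to replace $U$ by a polynomial in a norm stronger than $L^2$. We use a conformal map, as in [8].

**Lemma 4.2.** *For $0<s<1$ there is $\gamma<1$ with the following property. For every function $f$ with values in a Euclidean space and every integer $D\ge 0$, some $F$ of degree at most $D$ satisfies $\|T_sf-F\|_8\le\gamma^D\|f\|_8/(1-\gamma)$.*

*Proof.* Let $g,h$ be complex vectors and let $t\in\mathbb C$ with $|t|\le7^{-1/2}$. Averaging over a sign, and using Bonami's two-point inequality and then Jensen's inequality,

$$\mathbb E\|g\pm th\|^8\le\mathbb E\big(\|g\|\pm|t|\|h\|\big)^8\le(\|g\|^2+\|h\|^2)^4\le\mathbb E\|g\pm h\|^8 .$$

By convexity, the inequality between the outer terms holds for all $t$ in the convex hull of this disc and the point 1. Applying it to one coordinate at a time shows that $T_t$ is a contraction on $L^8$ for these $t$.

Let $\psi$ map the unit disc conformally onto the interior of the hull, with $\psi(0)=0$ and $\psi(\gamma)=s$ for some $\gamma\in(0,1)$. The $j$th Taylor coefficient of $\zeta\mapsto T_{\psi(\zeta)}f$ has degree at most $j$. By Cauchy's estimate its norm is at most $\|f\|_8$. Let $F$ be the real part of the sum of the terms with $j\le D$ at $\zeta=\gamma$. □

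**Lemma 4.3.** *In the setting of Lemma 4.1, there is a matrix-valued $F$ of degree $O_\rho(p\log^2p)$ such that the trace norm of $T_\rho Q-FF^T$ has $L^4$ norm at most $4re^{-p/4}$.*

*Proof.* Put $s=\rho^{1/4}$ and write $T_{s^2}Q=UU^T$ by Lemma 4.1. There is an integer $k$ with $p\le k=O_\rho(p\log^2p)$ and $\sum_{|\alpha|>k}\|\hat U(\alpha)\|_F^2\le re^{-p}$. Define

$$U^t_\beta(b)=(1-t^2)^{|\beta|/2}\sum_{\alpha\supseteq\beta}t^{|\alpha\setminus\beta|}\hat U(\alpha)\prod_{i\in\alpha\setminus\beta}b_i .$$

Parseval's identity for the product measure with mean $tb$ gives

$$T_t(UU^T)=\sum_\beta U^t_\beta(U^t_\beta)^T. \tag{6}$$

For $t=s^2$ the left side is $T_\rho Q$. The terms with $|\beta|>k$ involve only sets $\alpha$ with $|\alpha|>k$. Their total trace lies in $[0,r]$ and has mean at most $re^{-p}$, so its $L^4$ norm is at most $re^{-p/4}$.

The remaining terms add up to $\Psi\Psi^T$, where $\Psi$ is the concatenation of the $U_\beta^{s^2}$ with $|\beta|\le k$. We have $\|\Psi\|_F^2\le r$ everywhere. Moreover

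$$U^{s^2}_\beta=(1+s^2)^{|\beta|/2}\,T_sU^s_\beta .$$

So (6) with $t=s$ shows that $\Psi=T_s\Psi'$, where $\|\Psi'\|_F^2\le2^kr$ everywhere. Lemma 4.2 now gives $F$ of degree $O_\rho(k)$ with $\|\Psi-F\|_8\le\sqrt r\,e^{-p}$.

The trace norm of $\Psi\Psi^T-FF^T$ is at most $(\|\Psi\|_F+\|F\|_F)\|\Psi-F\|_F$. By Hölder's inequality this has $L^4$ norm at most $3re^{-p}$. □

To apply these lemmas we describe a regular graph by independent bits. Fix a subcritical model and a large constant $L$.

Take $nd$ *slots*. Group them into $m=\lfloor nd/2L\rfloor$ *buckets* of size $2L$, and pair the remaining slots in a fixed way. Each bucket receives $\ell$ bits, which encode a perfect matching of its slots. We choose the constant $\ell$ so that all matchings have equally many encodings and at most a fraction $1/L$ of the strings are left over. These *blank* strings yield a fixed matching.

A *layout* is a bijection between the slots and the $nd$ half-edges at the $n$ vertices. A layout and a string $b\in\{\pm1\}^{m\ell}$ determine a $d$-regular multigraph $G_b$. For a uniform layout and any $b$, this graph has the law of the configuration model.

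For a fixed layout we define the *planted distribution* $\nu$ of a pair $(b,z)$. Independently at each vertex, colour the half-edges by a copy of $(c_1,\dots,c_d)$, and let $z$ list the labels. Then treat each bucket independently, as follows. Draw a uniform string, and keep it if it is blank. Otherwise consider the matchings whose empirical distribution of colour pairs, counted in both orders, is nearest to $\kappa$ in total variation. Choose one uniformly, and use a uniform encoding of it.

Consider one bucket whose colours are independent with law $\pi$. The rule commutes with permutations of the slots, which has three consequences.

1. The output string is uniform, and it is independent of any single colour.
2. Given a non-blank output, the colours of a matched pair have a fixed symmetric law $\kappa_L$. By the law of large numbers, $\kappa_L\to\kappa$ as $L\to\infty$.
3. Given the output, the colours in slots $i\ne j$ have law $\pi\otimes\pi+\xi_{ij}(\kappa_L-\pi\otimes\pi)$. Here $\xi_{ij}$ is $0$ for a blank output, $1$ for a matched pair, and $-1/(2L-2)$ otherwise.

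The last coefficient is forced, because the average law is $\pi\otimes\pi$. It follows that $\mathbb E\xi_{ij}^2\le1/(2L-2)$.

Let $W_0$ be the operator associated with $\kappa_L$, minus the projection onto the constants. For large $L$, subcriticality gives $\theta<1$ such that the spectral radius $\varrho$ of $VW_0$ satisfies

$$\mathbb E\xi_{ij}^2\cdot\varrho^2<\frac{\theta^2}{(2L-1)q}. \tag{7}$$

The next lemma bounds a low-degree likelihood ratio, in the sense of [13].

**Lemma 4.4.** *There are constants $\delta,M>0$ such that, for at least three quarters of the layouts, $|\mathbb E_\nu f(b)|\le M\|f\|_2$ for every polynomial $f$ of degree at most $\delta n$.*

*Proof.* Let $\omega(\cdot\mid c)$ be the density of the output of a bucket with colours $c$. For a set $X$ of buckets, put

$$D_X(b)=\mathbb E\prod_{j\in X}\big(\omega(b_j\mid c^{(j)})-1\big),$$

where $b_j$ and $c^{(j)}$ are the string and the colours of bucket $j$, and the expectation is over the colours. The functions $D_X$ are orthogonal, and their sum is the density of $b$ under $\nu$. Also $D_X$ is orthogonal to all polynomials of degree less than $|X|$. By Markov's inequality it is enough to show that $\sum_{|X|\le\delta n}\|D_X\|_2^2$ has bounded mean over layouts.

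Take two independent colourings $c,c'$. Then $\|D_X\|_2^2$ is the expectation of the product, over the buckets in $X$, of

$$\Phi(c,c')=\langle\omega(\cdot\mid c)-1,\ \omega(\cdot\mid c')-1\rangle .$$

Write $\Phi=\sum_I\Phi_I$, where $\Phi_I$ depends on the pairs $(c_i,c_i')$ with $i\in I$ and has mean zero in each of them under $\pi\otimes\pi$. By property 1, only sets with $|I|\ge2$ occur. By property 3, $\Phi_{\{i,j\}}$ is the kernel of $\mathbb E\xi_{ij}^2\cdot W_0\otimes W_0$.

A *diagram* is a set of $s\le2L\delta n$ slots, meeting no bucket in exactly one slot, together with an injection of this set into the half-edges. We view it as a bipartite multigraph with $s$ edges, whose nodes are buckets and vertices. Its *weight* is the expectation of the corresponding product of the $\Phi_I$. A random layout extends it with probability at most $\eta^s$, where $\eta=1/(nd-2L\delta n)$. So we must bound the sum of $\eta^s|\text{weight}|$ over all diagrams.

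The weight is multiplicative over components, and it vanishes if some vertex has degree one. It can be computed by giving each edge an independent pair of colours with law $\pi\otimes\pi$, and taking the mean of a product of bounded factors, one for each node. The factor at a bucket is $\Phi_I$. The factor at a vertex is the density of the joint law of the pairs on its edges. For a vertex of degree two this is the kernel of $V\otimes V$.

First consider components that are cycles. There are at most $(nd)^{2k}((2L-1)q)^k$ cycles with $k$ buckets. Each has weight $(\mathbb E\xi_{ij}^2)^k(\operatorname{tr}(VW_0)^k)^2$. By (7), all the cycle components together contribute a factor of at most

$$\exp\Big(|\mathcal C|^2\sum_{k\ge1}(\theta\eta nd)^{2k}\Big),$$

which is bounded if $\delta$ is small.

A diagram with no cycle component and no node of degree one splits into paths between nodes of degree at least three. Suppose that such a path has $k$ interior buckets and $k'$ interior vertices, so that $|k-k'|\le1$. By (7), the product of the operators along it has kernel $O(\theta^{k+k'+1}(2L-1)^{-k}q^{-k'})$.

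Thus the absolute weight of the diagram is at most $\theta^s$ times a product over its nodes. The factor is $1/(2L-1)$ for a bucket of degree two, $1/q$ for a vertex of degree two, and $C^j$ for a node of degree $j\ge3$. The constant $C$ does not depend on $\delta$.

Such a diagram is specified by $s$ slots, $s$ half-edges and one of $s!$ bijections. The weighted numbers of choices for the slots and for the half-edges are the coefficients of $y^s$ in

$$\big(1+Ly^2+O(y^3)\big)^m\qquad\text{and}\qquad\big(1+\tfrac d2y^2+O(y^3)\big)^n .$$

Both are polynomials with nonnegative coefficients. Evaluating at $y=\sqrt{s/nd}$ bounds each of the two numbers by $(nd/s)^{s/2}\exp(s/2+O(s\sqrt\delta))$. Since $s!\le e\sqrt s(s/e)^s$, these diagrams contribute at most

$$1+\sum_{s\ge1}e\sqrt s\,\big(\theta\eta nd\,e^{O(\sqrt\delta)}\big)^s .$$

This too is bounded if $\delta$ is small. □

**Proposition 4.1.** *Suppose there is a subcritical model of value $v$, and let $0<\epsilon<1$. There is $c>0$ such that, for large $n$, every relaxation $\mathcal K$ of size at most $\exp(cn/\log^2n)$ has $\mathcal K(G_{n,d})\ge v-4\epsilon$ with probability at least $1-e^{-cn}$.*

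*Proof.* We may intersect $\mathcal K$ with the unit cube, which adds at most $n^2$ to its size. We work in the configuration model, counting edges with multiplicity and giving loops payoff zero.

A switching of two edges changes $\mathcal K(G)$ by at most $2/|E|$. Hence $\mathcal K(G)$ is within $\epsilon$ of its mean except with probability $e^{-\Omega(n)}$ ([21], Theorem 2.19). The graph is simple with probability bounded away from zero. So it suffices to show that the mean is at least $v-3\epsilon$. Suppose that it is not.

Call $b$ *bad* if $\mathcal K(G_b)>v-2\epsilon$. By Markov's inequality we can fix a layout with three properties: Lemma 4.4 holds, the fraction of bad strings is $e^{-\Omega(n)}$, and only $O(1)$ buckets contain two half-edges of the same vertex.

For a solution $z$, let $g_z(b)$ be $v-2\epsilon$ minus the value of $z$ on $G_b$. This is a polynomial in $b$ of degree at most $\ell$, and $|g_z|\le1$.

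Take $L$ so large that $(1-1/L)\,\mathbb E_{\kappa_L}w\ge v-\epsilon$. Then $\mathbb E_\nu g_z(b)\le-\epsilon+o(1)$. For max-bisection, we replace the planted $z$ by a nearest bisection. This changes $O(\sqrt n)$ labels on average, so the estimate still holds. With $\rho=1-\epsilon/\ell$, noise alters a given bucket with probability at most $\epsilon/2$. Therefore

$$\mathbb E_\nu\,(T_\rho g_z)(b)\le-\epsilon/2+o(1). \tag{8}$$

The slacks of inequalities that are valid for a relaxation have a positive semidefinite factorization, of order $r$ at most one more than its size ([12]; see [20], Theorem 2.4). If the slacks lie in $[0,1]$, the two families of factors can be scaled to have operator norms at most $1$ and $r$ ([9], Corollary 6.8). Thus, whenever $b$ is not bad,

$$g_z(b)=\operatorname{tr}\big(Q(b)Z(z)\big),\qquad 0\preceq Q(b)\preceq I,\qquad 0\preceq Z(z)\preceq rI .$$

Set $Q(b)=0$ for bad $b$.

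Apply Lemma 4.3 with $p=\lfloor c_1n/\log^2n\rfloor$, where $c_1$ is so small that $F$ has degree at most $\delta n/4$. Choosing $c\le c_1/40$, we have $r\le e^{p/20}$ for large $n$. The polynomials

$$h_z=\operatorname{tr}\big(FF^TZ(z)\big)-T_\rho g_z$$

have degree at most $\delta n/2$ and satisfy $\|h_z\|_4\le4r^2e^{-p/4}+e^{-\Omega(n)}$. For each fixed $z$, Lemma 4.4 applied to $h_z^2$ gives $\mathbb E_\nu|h_z(b)|\le\sqrt M\,\|h_z\|_4$.

Under $\nu$, however, $z$ depends on $b$. The $h_z$ span a space of dimension at most $r^2+n^2$. Among them choose a basis of largest volume. By Cramer's rule, every $h_z$ is a combination of this basis with coefficients in $[-1,1]$. Hence

$$\mathbb E_\nu\max_z|h_z(b)|\le(r^2+n^2)\sqrt M\,\big(4r^2e^{-p/4}+e^{-\Omega(n)}\big)=o(1).$$

Since $\operatorname{tr}(FF^TZ(z))\ge0$ everywhere, we get $\mathbb E_\nu(T_\rho g_z)(b)\ge-o(1)$. This contradicts (8). □

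*Proof of Theorem 1.2(b) and (c).* Part (b) follows from Propositions 2.1 and 4.1. Applying Proposition 4.1 to the relaxations of part (a) shows that no subcritical model has value greater than $\tau$. Therefore

$$\tau=\sup\{\text{value of a subcritical model}\}. \tag{9}$$

For (c), fix the number of colours. The existence of a subcritical model with value above a given rational is then a first-order statement about the reals, and so it is decidable. By (9), this yields lower bounds converging to $\tau$.

For upper bounds, consider distributions on the labellings of a ball of radius $R$. Impose those instances of invariance, of (3) and, for max-bisection, of (4) that involve only this ball. Whether the value can reach a given rational is again decidable. By compactness and Lemma 2.1, the optimal values decrease to $\tau$ as $R\to\infty$. □

## 5. Explicit values

We begin with the upper bounds. Let $G$ be $d$-regular with adjacency matrix $A$, and let $Y$ satisfy all the inequalities (1). Since $Y\succeq0$, the formula $\int P\,d\mu=\frac1n\operatorname{tr}(YP(A))$ defines a probability measure $\mu$ on the eigenvalues of $A$. The objective value is $\frac12-\frac1{2d}\int x\,d\mu$.

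If $P$ is an integer polynomial, then each row of $P(A)$ is an integer vector with sum $P(d)$. Averaging (1) over these rows gives

$$\int P^2\,d\mu\ge1\qquad\text{whenever }P(d)\text{ is odd}. \tag{10}$$

The bisection equation says that $Y\mathbf 1=0$, so it removes the mass at the trivial eigenvalue.

For a Ramanujan process, let $\mu$ be the spectral measure of $z_o$. The value is given by the same formula, and (10) holds because $P(A)z_o$ is an odd integer. In both settings $\mu$ lives on $[-\lambda,\lambda]\cup\{d\}$, up to the error $o(1)$ of Theorem 1.1.

**Proposition 5.1.** *For every $d\ge3$,*

$$\beta_d\le B_d\qquad\text{and}\qquad\tau_d\le\frac12+\frac\lambda{2d}-\frac{1-(a-\lambda)^2}{2d(d+2a-\lambda)} .$$

*With probability $1-o(1)$, the same bounds hold up to $o(1)$ for $lp^=(G_{n,d})$ and $lp(G_{n,d})$ respectively.*

*Proof.* Put $\Lambda=\lambda^2=4d-4$. Taking $P=x+a$ in (10) gives

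$$-2a\int x\,d\mu\le a^2+\Lambda-1-\int(\Lambda-x^2)\,d\mu .$$

For max-bisection the last integrand is nonnegative. This proves the first bound for even $d$.

For odd $d$, (10) also applies to $P=\Lambda-x^2$ and to $xP$. The identity

$$(\Lambda-1)^2P=(x^2-1)^2P+(\Lambda-2)P^2+(xP)^2$$

then shows that $\int P\,d\mu\ge1/(\Lambda-1)$, as required.

The second bound follows by integrating

$$(x+a)^2\le(a-\lambda)^2+(x+\lambda)(d+2a-\lambda),$$

which holds on $[-\lambda,d]$. □

For lower bounds we construct subcritical models and use (9).

**Definition 5.1.** *A* scheme *has finitely many types $i$, with probabilities $p_i>0$ and labels $z(i)=\pm1$. Each type $i$ has a random vector $(n_{ij})_j$ of nonnegative integers with sum $d$. The means $N_{ij}=\mathbb En_{ij}$ satisfy $p_iN_{ij}=p_jN_{ji}$. For $g\in L^2(p)$, put*

$$\sigma(g)=\sum_ip_i\operatorname{Var}\Big(\sum_jn_{ij}g(j)\Big).$$

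**Lemma 5.1.** *Let $d\ge5$. Suppose that a scheme satisfies*

*(i) $\sum_{j:N_{ij}>0}\operatorname{Var}(n_{ij})/N_{ij}\le1/2$ for every $i$, and*

*(ii) $|\langle g,Ng\rangle|+2\sigma(g)/\sqrt q\le\lambda\|g\|^2$ for every $g$ of mean zero.*

*Then $\tau_d\ge\frac12-\frac1{2d}\langle z,Nz\rangle$. If $z$ has mean zero, the same bound holds for $\beta_d$.*

*Proof.* A vertex draws a type $i$ and gives the colour $(i,j)$ to $n_{ij}$ of its half-edges, in random order. Thus $\pi(i,j)=p_iN_{ij}/d$. Let $J$ exchange $i$ and $j$, and let $\Pi$ be the projection onto functions of $i$. The operator $\Theta=I+qV$ satisfies $\langle f,\Theta f\rangle=\frac1d\mathbb E|\sum_hf(c_h)|^2$. Hence

$$\Theta=d\Pi+\Delta,\qquad\text{where}\quad\langle f,\Delta f\rangle=\frac1d\sum_ip_i\operatorname{Var}\Big(\sum_jn_{ij}f(i,j)\Big).$$

We have $\Delta\Pi=0$. By (i) and the Cauchy–Schwarz inequality, $0\preceq\Delta\preceq I/2$. In particular, for a function $g$ of $i$,

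$$\sigma(g)=d\,\|\Delta^{1/2}Jg\|^2\le\tfrac d2\|g\|^2. \tag{11}$$

Let $s$ be an eigenvalue of $qVJ$ on functions of mean zero. Then $(\Theta-I)f=sJf$ for some unit vector $f$ of mean zero. We claim that $|s|\le\sqrt q$.

If $s$ is not real, taking the inner product with $f$ gives $\langle f,\Theta f\rangle=1$. Since $\Theta^2\preceq d\Theta$, it follows that $|s|^2=\|(\Theta-I)f\|^2\le q$.

Suppose that $s$ is real and $|s|>\sqrt q\ge2$. Then $(s^2-1)f=(sJ-I)\Theta f$. So $u=\Theta^{1/2}f$ is nonzero, and

$$0=(s^2-1)\|u\|^2+\langle u,\Theta u\rangle-s\langle\Theta^{1/2}u,J\Theta^{1/2}u\rangle .$$

Write $u=g+h$ with $g=\Pi u$. The right side is at least

$$(s^2+q)\|g\|^2-|s|\,|\langle g,Ng\rangle|-2|s|\sqrt{\sigma(g)}\,\|h\|+\big(s^2-1-|s|/2\big)\|h\|^2 .$$

Now $s^2+q>\lambda|s|$ and $s^2-1-|s|/2>s^2/2$. So this expression is strictly greater than

$$|s|\big(\lambda\|g\|^2-|\langle g,Ng\rangle|\big)-2\sigma(g),$$

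which is nonnegative by (ii). This contradiction proves the claim.

Hence $Wf=(1-\epsilon)Jf+\epsilon\,\mathbb Ef$ defines a subcritical model. Let $\epsilon\to0$ and use (9). □

We will specify $N$ as an operator, using the following observation. Suppose that $N$ is self-adjoint on $L^2(p)$, maps $\mathbf 1$ to $d\mathbf 1$, and has norm at most $\lambda$ on functions of mean zero. Then

$$\min_ip_i\ge\frac4{\sqrt d}\quad\text{implies}\quad N_{ij}\ge p_j\Big(d-\frac{\lambda}{\sqrt{p_ip_j}}\Big)\ge2\sqrt d . \tag{12}$$

Note also that generic degrees are as large as we wish once $C_*$ is large.

*Proof of Theorem 1.3.* The upper bounds are in Proposition 5.1.

Let $d$ be generic. The types are the triples $(z,y,u)\in\{\pm1\}^3$, with label $z$. Put

$$\eta=\frac{\iota}{\Lambda-1},\qquad\alpha=\frac{a^2+1-\Lambda+\eta}{2a},\qquad p=\frac{1+\alpha\,zy+\eta\,zu+(a+1)\eta\,yu}{8}.$$

The number $\Lambda$ lies between $(a-1)^2$ and $(a+1)^2$, at distance at least $C_*$ from both. So $1-|\alpha|\ge(C_*-1)/2a$. Also $(a+2)\eta\le2/a$. It follows that $p\ge(C_*-5)/16a\ge4/\sqrt d$.

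Let $\mathcal L$ be the span of the functions $\mathbf 1,z,y,u$. Let $N$ vanish on $\mathcal L^\perp$, and put

$$N\mathbf 1=d\mathbf 1,\qquad Nz=-az+y,\qquad Ny=(\Lambda-a^2)z+ay-\iota u,\qquad Nu=\iota u. \tag{13}$$

The functions $z,y,u$ have mean zero, with $\langle z,y\rangle=\alpha$, $\langle z,u\rangle=\eta$ and $\langle y,u\rangle=(a+1)\eta$. Substituting these values shows that $N$ is self-adjoint. Its eigenvalues on $\mathcal L$ are $d$, $\pm\lambda$ and $\iota$. So (12) applies.

At any type $i$, the four right sides in (13) are integers of the same parity. The eight vectors $(1,z,y,u)$ generate the lattice of all such quadruples. So the equations

$$\sum_jn_{ij}g(j)=(Ng)(i),\qquad g\in\mathcal L,$$

have an integer solution. Their integer solutions form a translate of a lattice that does not depend on $d$ and spans the homogeneous solution space. Row $i$ of $N$ is a real solution. Round it at random, preserving its mean, to a corner of the lattice cell that contains it. This moves each entry by $O(1)$. By (12), the resulting $n_{ij}$ are nonnegative and satisfy (i).

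Write $g=g_1+g_2$ with $g_1\in\mathcal L$ and $g_2\perp\mathcal L$. Then $\langle g,Ng\rangle=\langle g_1,Ng_1\rangle$ and $\sigma(g)=\sigma(g_2)$. So (ii) follows from (11), since $d/\sqrt q\le\lambda$. Finally $\langle z,Nz\rangle=\alpha-a$, and Lemma 5.1 gives $\beta_d\ge B_d$.

In the remaining cases the numbers $n_{ij}$ are deterministic. If $d-1$ is an odd square, take two types $\pm1$, each with $(d+\lambda)/2$ neighbours of the opposite type. The value is $\frac12+\frac\lambda{2d}=B_d$.

For $d=8,12,14$, take two types with each label, and let $N=\begin{pmatrix}N'&N''\\N''&N'\end{pmatrix}$ with the blocks in Table 1. The eigenvalues of $N'-N''$ are $\pm\lambda$. The second eigenvalue of $N'+N''$ is $-2$, $-2$ and $0$ respectively. So Lemma 5.1 applies.

**Table 1.** Exact bisection thresholds for three small degrees

| $d$ | $N'$ | $N''$ | $p_1:p_2$ | $\beta_d=B_d$ | $\frac12+\frac{\lambda}{2d}$ |
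|---|---|---|---|---|---|
| 8 | $\mathrm{diag}(2,1)$ | $\begin{pmatrix}0&6\\4&3\end{pmatrix}$ | $2:3$ | $33/40=0.8250$ | $0.8307$ |
| 12 | $\mathrm{diag}(3,2)$ | $\begin{pmatrix}5&4\\10&0\end{pmatrix}$ | $5:2$ | $65/84\approx0.7738$ | $0.7764$ |
| 14 | $\mathrm{diag}(4,3)$ | $\begin{pmatrix}2&8\\6&5\end{pmatrix}$ | $3:4$ | $37/49\approx0.7551$ | $0.7575$ |

It remains to bound $lp^=$ from below. Theorem 1.2 does not apply directly, since $k$ is unbounded in (1). As in Lemma 2.2 of [2], we move a solution towards the barycentre.

Let $Y$ come from level $k\ge4/\epsilon$ of the Lasserre hierarchy for max-bisection, and let $Y_0$ be the average of $zz^T$ over all bisections. Put $Y'=(1-\epsilon)Y+\epsilon Y_0$. This matrix is positive semidefinite and $Y'\mathbf 1=0$.

Let $b$ be an integer vector with odd sum and with mean $\bar b$. If $\|b-\bar b\mathbf 1\|^2\ge1/\epsilon$, then $b^TY'b\ge\epsilon\,b^TY_0b\ge1$. Otherwise, subtract from every coordinate an integer nearest to $\bar b$. The new vector $b'$ has odd sum, because $n$ is even, and $\|b'\|^2\le4/\epsilon$. It has at most $k$ nonzero entries, so both $Y$ and $Y_0$ satisfy its inequality. Hence $b^TY'b=b'^TY'b'\ge1$.

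So $Y'$ is feasible for $lp^=$. By Theorem 1.2(b), $lp^=(G_{n,d})\ge(1-\epsilon)(\beta_d-\epsilon)$ with probability $1-o(1)$, for every $\epsilon>0$. □

For max-cut, a slightly unbalanced cut can do better than a bisection, and the calculation changes.

*Proof of Theorem 1.4.* (a) We have $|a-\lambda|=1$ exactly when $\lambda$ is an integer of the same parity as $d$, that is, when $d-1$ is an odd square. In that case the scheme with two types attains $\frac12+\frac\lambda{2d}$. The rest follows from Proposition 5.1 and Theorem 1.1.

(b) Let $\phi(t)=\{t\}(1-\{t\})$. This is the least variance of an integer random variable with mean $t$, so $\phi$ is subadditive. It is also 1-Lipschitz.

For the upper bound, take a Ramanujan process. We may assume that its value is at least $\frac12+\frac{\lambda-1}{2d}$. Let $t$ and $t'$ be the mean numbers of cut edges at vertices labelled $-1$ and $+1$, and put $x=t+t'-d$. Counting cut edges from both sides shows that the label $+1$ has probability $p_0=t/(t+t')$. The value of the process is

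$$\frac{2tt'}{d(t+t')}=\frac12+\frac x{2d}-\frac{(t-t')^2}{2d(d+x)}. \tag{14}$$

The number of neighbours of $o$ labelled $+1$ has variance at most $\lambda^2p_0(1-p_0)$. Decomposing this variance according to $z_o$ gives

$$x^2+\frac{\phi(t)}{p_0}+\frac{\phi(t')}{1-p_0}\le\lambda^2 .$$

Thus $x\le\lambda$. Then (14) gives $(t-t')^2\le d+x$, so that $p_0=\frac12+O(d^{-1/2})$. By subadditivity, $\lambda-x\ge\phi(x)/\lambda-O(1/d)$. Since $\phi(x)\ge\phi(\lambda)-(\lambda-x)$, we obtain $\lambda-x\ge\phi(\lambda)/\lambda-O(1/d)$. With (14), this is the required upper bound.

For the lower bound, put $x=\lambda-\phi(\lambda)/\lambda-C_1/d$, where the absolute constant $C_1$ is chosen before $C_*$. As $d$ is generic, $\phi(\lambda)\ge C_*/(10\sqrt d)$ and $\phi(x)\ge\phi(\lambda)/2$. Let

$$t'=\lfloor(d+x)/2\rfloor,\qquad t=d+x-t',\qquad p_0=t/(d+x).$$

Take a type $0$ with label $+1$ and probability $p_0$. Take types $1$ and $2$ with label $-1$ and probabilities $(1-p_0)(1-\{x\})$ and $(1-p_0)\{x\}$. All three probabilities are at least $4/\sqrt d$.

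Normalize the orthogonal functions $1_0-p_0$ and $1_2-\{x\}(1-1_0)$ to obtain a basis $\psi_1,\psi_2$ of the functions of mean zero. Let $N\mathbf 1=d\mathbf 1$, and in this basis let $N$ have the matrix

$$\begin{pmatrix}-x&\xi\\ \xi&x-1\end{pmatrix},\qquad\xi=\sqrt{\phi(x)/p_0}.$$

We have $\xi^2=2\phi(\lambda)+O(d^{-1/2})$. So for large $C_1$,

$$(\lambda-x)(\lambda+x-2)\ge\xi^2 .$$

This implies that $|\langle g,Ng\rangle|+g_2^2\le\lambda\|g\|^2$ for all $g=g_1\psi_1+g_2\psi_2$. In particular (12) applies.

The entries $N_{i0}$ are the integers $d-t'$, $\lfloor t\rfloor$ and $\lfloor t\rfloor+1$. Put $n_{i0}=N_{i0}$. Round $N_{i1}$ at random to an adjacent integer $n_{i1}$, preserving its mean, and let $n_{i2}$ complete the sum to $d$. Then (i) holds by (12). Moreover

$$\sigma(g)\le\frac{g_2^2}{4(1-p_0)\phi(x)}\le\frac{\sqrt q}{2}\,g_2^2$$

if $C_*$ is large, so (ii) holds. The value given by Lemma 5.1 is (14), and $|t-t'|\le2$. Hence $\tau_d\ge\frac12+\frac x{2d}-O(d^{-2})$. □
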